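# A Short Proof of the FASK Left-Right Rule for Positive Linear Effects with Smoothly Skewed Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, complete proof of Theorem 1 of Sanchez-Romero et al. (2018), which justifies edge orientation in the Fast Adjacency Skewness (FASK) algorithm. Let $Y=aX+e_Y$ with $a>0$, where $X$ and $e_Y$ are independent, centered and smoothly positively skewed, with densities and finite variances. The theorem says that the uncentered correlation of $X$ and $Y$ is larger given $X>0$ than given $Y>0$. We show that the three moment comparisons involved are all governed by one function, whose sign follows directly from the definition of skewness. The proof dispenses with two of the original hypotheses and establishes a step that the original argument leaves unproved.

## 1 Introduction and Background

Correlation can show that two brain regions are associated, but it cannot show which one drives the other. In linear models, non-Gaussian disturbances can supply the direction (Shimizu et al., 2006), and Hyvärinen & Smith (2013) gave pairwise orientation rules that use skewness for this purpose. Sanchez-Romero et al. (2018) introduced a related rule as part of FASK. Their Left-Right rule orients an adjacency as $X\to Y$ when the uncentered correlation of the two variables is larger on $\{X>0\}$ than on $\{Y>0\}$.

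The closest earlier work is the justification of this rule in their Supplementary Material A, which has three stages. The first shows that $E(Xe_Y\mid Y>0)<0$ by integrating over four regions of the plane, taken in pairs. The second deduces an inequality for the slope of the regression of $Y$ on $X$. The third asserts a companion inequality, written there as $B<1$, for the regression of $X$ on $Y$, and combines the two.

The companion inequality is said to follow in the same way as the first, but no derivation is given, and the two cases differ. The first uses the fact that $E(Xe_Y\mid X>0)=0$. The corresponding term in the second is $E(Ye_Y\mid X>0)$, which is positive. Section 4.2 shows that the conclusions of the first two stages do not imply the third.

We know of no other proof. Ramsey & Andrews (2018) apply the rule and refer back to this justification. Our comparisons are with the 2018 preprint, as we have not consulted the supplement to the journal version (Sanchez-Romero et al., 2019).

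In this paper, the first stage is applied to every half-plane between $\{Y>0\}$ and $\{X>0\}$, after which the theorem reduces to evaluating $\int dt$ and $\int t^{-2}dt$. Two ideas are due to Sanchez-Romero et al. (2018). Our Lemma 1 is their Lemma 1, reproved with a sign identity in place of their pairing of regions, and our last step uses their view of a squared correlation as a product of two regression slopes. The new ingredient is Lemma 2, an application of the standard layer-cake device.

## 2 Methods: Notation and Assumptions

For an event $S$, we write $E[W;S]=E(W\mathbf 1_S)$ and

$$
\rho(S)=\frac{E(XY\mid S)}{\sqrt{E(X^2\mid S)\,E(Y^2\mid S)}}=\frac{E[XY;S]}{\sqrt{E[X^2;S]\,E[Y^2;S]}}.
$$

**Definition 1.** A centered variable $W$ with density $f_W$ is *smoothly positively skewed* if

$$
m_W(b):=E[W;|W|<b]=\int_{-b}^{b}w f_W(w)\,dw<0\qquad\text{for every } b>0 .
$$

A centered exponential variable is an example. In our copy of Sanchez-Romero et al. (2018), Definition 1 is misprinted with the same integral on both sides. The condition above is the one they draw from that definition in proving their Lemma 1.

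The assumptions are:

1. $Y=aX+e_Y$, with $a>0$.
2. $X$ and $e_Y$ are independent and centered, with densities and finite variances.
3. $X$ and $e_Y$ are smoothly positively skewed.

These are assumptions 1–6 of the original, regrouped. The original theorem also requires $Y$ and the disturbance $e_X$ of $X$ to be smoothly positively skewed, which we do not need. Its exclusion of a 2-cycle enters only through the independence of $X$ and $e_Y$.

Finite variance is no added restriction. If the moments in $\rho(X>0)$ are finite, then so are $E[X^2;X>0]$ and, by independence, $E(e_Y^2)$. Integrating $E[X;|X|\ge b]>0$ over $b>0$ then gives $E[X^2;X<0]\le E[X^2;X>0]$.

Replacing $X$ by $aX$ changes neither the two correlations nor Assumptions 2 and 3. We therefore take $a=1$ in the lemmas and proofs and write $e=e_Y$, so that $Y=X+e$. Since $(X,e)$ has a joint density, each line through the origin has probability zero, and we ignore such events.

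## 3 The Left-Right Orientation Rule

For $t>0$, define

$$
r(t)=E[Xe;\,tX+e>0].
$$

The half-plane $\{tX+e>0\}$ is $\{Y>0\}$ at $t=1$, and it turns toward $\{X>0\}$ as $t\to\infty$.

**Lemma 1.** *Under Assumptions 1–3, $r(t)<0$ for every $t>0$.*

*Proof.* Since $E(Xe)=0$, we have $2r(t)=E[Xe\operatorname{sgn}(tX+e)]$. A sum of two terms has the sign of the term that is larger in absolute value, so

$$
\begin{aligned}
2r(t)&=E\big[X|e|;\ t|X|<|e|\big]+E\big[e|X|;\ |e|<t|X|\big]\\
&=E\big[\,|e|\,m_X(|e|/t)\big]+E\big[\,|X|\,m_e(t|X|)\big].
\end{aligned}
\tag{1}
$$

The second line uses independence, conditioning on $e$ in the first term and on $X$ in the second. Both terms are negative by Definition 1. ∎

**Lemma 2.** *Under Assumptions 1 and 2,*

$$
\begin{aligned}
E[XY;Y>0]-E[XY;X>0]&=\int_1^\infty \frac{r(t)}{t^2}\,dt,\\
E[eY;Y>0]-E[eY;X>0]&=-\int_1^\infty r(t)\,dt .
\end{aligned}
$$

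*Proof.* Put $\delta_t=\mathbf 1_{\{tX+e>0\}}-\mathbf 1_{\{X>0\}}$. Because $E[Xe;X>0]=0$, we have $r(t)=E(Xe\,\delta_t)$.

Let $h=-e/X$. Then $tX+e=(t-h)X$, so $\delta_t=-\operatorname{sgn}(X)\mathbf 1_{\{t<h\}}$. Hence $\delta_1=0$ unless $h>1$, and $\delta_t=\delta_1\mathbf 1_{\{t<h\}}$ for $t\ge1$. It follows that

$$
\begin{aligned}
\int_1^\infty Xe\,\delta_t\,\frac{dt}{t^2}&=Xe\,(1-1/h)\,\delta_1=XY\delta_1,\\
\int_1^\infty Xe\,\delta_t\,dt&=Xe\,(h-1)\,\delta_1=-eY\delta_1 .
\end{aligned}
$$

Now take expectations. Fubini's theorem applies because neither integrand changes sign as $t$ varies, and $XY$ and $eY$ are integrable. ∎

**Theorem 1.** *Under Assumptions 1–3,*

$$
\frac{E(XY\mid X>0)}{\sqrt{E(X^2\mid X>0)\,E(Y^2\mid X>0)}}>\frac{E(XY\mid Y>0)}{\sqrt{E(X^2\mid Y>0)\,E(Y^2\mid Y>0)}} .
$$

*Proof.* Let $u=E[XY;X>0]$ and $v=E[eY;X>0]$, and let $u'$ and $v'$ be the same moments on $\{Y>0\}$. Since $E[Xe;X>0]=0$, we have $u=E[X^2;X>0]>0$ and $v=E[e^2;X>0]>0$. Lemmas 1 and 2 give

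$$
r(1)<0,\qquad u'<u,\qquad v'>v .
$$

As $\rho(X>0)>0$, the claim is immediate if $u'\le0$. Otherwise, using $X^2=XY-Xe$ and $Y^2=XY+eY$,

$$
\rho(Y>0)^2=\frac{u'}{u'-r(1)}\cdot\frac{u'}{u'+v'}\;<\;\frac{u'}{u'+v'}\;<\;\frac{u}{u+v}=\rho(X>0)^2 .
\tag{2}
$$

∎

The second inequality in (2) is the assertion $B<1$ of the original argument. If the assumptions hold with the roles of $X$ and $Y$ exchanged, the inequality of the theorem is reversed, so the population rule finds the true direction in either case.

## 4 Sensitivities to the Skewness Assumption

Neither of the following observations is needed for Theorem 1.

### 4.1 Symmetric and Bounded Sources

Sanchez-Romero et al. (2018) remark that their skewness conditions can be relaxed, for instance by letting one source be symmetric. The same proof covers that case. It also accommodates bounded sources, which cannot satisfy Definition 1 literally because $m_W(b)=0$ for large $b$.

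**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, and that $m_X(b)\le0$ and $m_{e_Y}(b)\le0$ for all $b>0$. Then $\rho(X>0)\ge\rho(Y>0)$. The inequality is strict if either*

*(i) one of $m_X$ and $m_{e_Y}$ is negative for all $b>0$, or*

*(ii) both are negative for all sufficiently small $b>0$.*

*Proof.* By (1), $r(t)\le0$ for all $t$, so $u'\le u$ and $v'\ge v$. The case $u'\le0$ is again immediate. Otherwise (2) holds with weak inequalities, the first of which is strict when $r(1)<0$.

In case (i), one term of (1) is negative, so $r(1)<0$. In case (ii), $m_e(b)<0$ forces $P(0<|e|<b)>0$ for all small $b$. Thus $m_X(|e|)<0$ with positive probability, and again $r(1)<0$. ∎

### 4.2 One Half-Plane Is Not Enough

The proof uses the sign of $r(t)$ for all $t\ge1$, and the sign of $r(1)$ alone would not suffice. Let $X$ take the values $-2,1,4$ with probabilities $8/21,\,12/21,\,1/21$. Independently, let $e=\pm3$ with equal probabilities, and put $Y=X+e$. Both sources are centered, and the moments are as follows.

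| $S$ | $42\,E[X^2;S]$ | $42\,E[XY;S]$ | $42\,E[Y^2;S]$ | $\rho(S)^2$ |
|---|---|---|---|---|
| $X>0$ | 56 | 56 | 290 | $28/145\approx0.193$ |
| $Y>0$ | 76 | 64 | 250 | $512/2375\approx0.216$ |

Here $r(1)=(64-76)/42<0$, and the slope of $Y$ on $X$ falls from $1$ to $64/76$. The conclusions of both original lemmas therefore hold. Yet the slope of $X$ on $Y$ rises from $56/290$ to $64/250$, and the rule chooses the wrong direction.

Neither $X$ nor $Y$ has an atom at zero. Adding sufficiently small independent centered Gaussian terms to $X$ and $e$ therefore gives an example with densities in which these strict inequalities persist. There is no conflict with Theorem 1 or Corollary 1, because $m_X(3/2)>0$.

## 5 Discussion

Skewness enters the proof once, in equation (1). The rest is an exact account of how the second moments change as the conditioning half-plane turns from $\{Y>0\}$ to $\{X>0\}$. The two regression inequalities thus have a common origin, and no distributional condition on the effect $Y$ is required.

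Like the original theorem, the result concerns population moments for a pair with a positive coefficient and a disturbance independent of the cause. It makes no claim about confounded pairs, negative coefficients, finite samples, or the 2-cycle detection rule of FASK.

## References

Hyvärinen, A., & Smith, S. M. (2013). Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *Journal of Machine Learning Research, 14*, 111–152.

Ramsey, J., & Andrews, B. (2018). FASK with interventional knowledge recovers edges from the Sachs model. arXiv:1805.03108.

Sanchez-Romero, R., Ramsey, J. D., Zhang, K., Glymour, M. R. K., Huang, B., & Glymour, C. (2018). Causal discovery of feedback networks with functional magnetic resonance imaging. *bioRxiv* preprint.

Sanchez-Romero, R., Ramsey, J. D., Zhang, K., Glymour, M. R. K., Huang, B., & Glymour, C. (2019). Estimating feedforward and feedback effective connections from fMRI time series: Assessments of statistical methods. *Network Neuroscience, 3*(2), 274–306.

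Shimizu, S., Hoyer, P. O., Hyvärinen, A., & Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research, 7*, 2003–2030.
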